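# A Sharp Threshold for the Number of Markov Boundaries of Given Matched-Pair Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Statnikov, Lytkin, Lemeire and Aliferis (2013) showed that a response can have $3^{n/3}$ Markov boundaries among $n$ binary predictors. This paper determines how far that example can be improved when the members of each boundary must contribute appreciably. We score a set of predictors by the agreement between the responses of two independent samples that match on the set. The *matched-pair strength* of a boundary is the average fraction of its score lost by deleting one member.

For predictors with at most $q$ values, there is a sharp threshold at strength $1-1/q$. At the threshold, a constant fraction of all sets of a given even size can be Markov boundaries. For fixed $\alpha$ above it, every distribution has at most $(1+\lambda)^n$ boundaries of strength at least $\alpha$, for an explicit $\lambda=\lambda_q(\alpha)<1$, and this is attained within a factor $O(n)$. For binary predictors the base falls from $2$ at strength $1/2$ to $3/2$ at strength $1$.

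The same law holds for squared error when the response is coded by unit vectors and each boundary has independent members. It also holds for conditional mutual information when all variables are binary and the boundaries determine one another.

**Keywords:** Markov boundary, variable selection, predictor multiplicity, orthogonal decomposition

## 1. Introduction

A basic goal of variable selection is to discard predictors without losing information about the response. A minimal set that achieves this is a Markov boundary. It is unique under the intersection property (Pearl, 1988), but it need not be unique otherwise.

Statnikov et al. (2013) introduced the TIE* algorithms, which list all Markov boundaries. Their Example 3 shows that the list can be exponentially long. It divides $n$ binary predictors into groups of interchangeable variables, and groups of three give $3^{n/3}\approx1.442^n$ boundaries.

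Without further requirements, that example is easy to improve. No boundary contains another, so there are at most $\binom n{\lfloor n/2\rfloor}$ (Sperner, 1928), and a classical construction attains this number. In that construction, however, a member of a boundary affects the prediction only on an exponentially rare event. We ask how many boundaries can coexist when their members have an appreciable effect.

There are two reasons to ask. First, discovery algorithms retain a variable because of its measured contribution, so one might hope that requiring large contributions removes most of the multiplicity. Second, the number of boundaries is a parameter in the complexity analysis of TIE*, and it bounds from below the cost of any explicit listing.

For matched-pair strength, we find the exact exponential growth rate for every alphabet size and every strength. We obtain the same rate for squared error and for conditional mutual information under the restrictions in Definition 5. For binary predictors, more than 28% of all sets of even size $k$ can be Markov boundaries in which every member has strength $1/2$. At any fixed larger matched-pair strength, the fraction is exponentially small in $k$ for $k\le n/2$, in every distribution.

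Section 2 gives definitions and background, and Section 3 reviews prior results. Section 4 states the bounds and describes the distributions that attain them. Section 5 discusses the findings and their limitations. All proofs are in Appendix A.

## 2. Background and Theory

### 2.1 Notation and Key Definitions

The predictors form a set $V=\{X_1,\dots,X_n\}$, and each takes at most $q\ge2$ values. The response $T\notin V$ takes finitely many values, coded as distinct vectors in a Euclidean space. For example, two classes may be coded as $\pm1$. We write $s$ for a value of a set $S\subseteq V$, put $m_S(s)=E[T\mid S=s]$, and abbreviate $S\setminus\{X\}$ to $S-X$. A set *determines* a variable if that variable is almost surely a function of the set.

**Definition 1 (Markov boundary).** A set $M\subseteq V$ is a *Markov blanket* of $T$ if $T\perp(V\setminus M)\mid M$. A *Markov boundary* is an inclusion-minimal Markov blanket.

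Supersets of blankets are blankets. We consider only nonempty boundaries, since an empty boundary is necessarily unique.

**Definition 2 (Local composition).** The *local composition property* holds if, for all $B,B',S\subseteq V$, the relations $T\perp B\mid S$ and $T\perp B'\mid S$ imply $T\perp(B\cup B')\mid S$.

### 2.2 Strength of a Markov Boundary

We use two scores for a set of predictors:

$$R(S)=\sum_sP(s)\,|m_S(s)|^2,\qquad \rho(S)=\frac{\sum_sP(s)^2\,|m_S(s)|^2}{\sum_sP(s)^2}.$$

The smallest mean squared error of a predictor based on $S$ is $E|T|^2-R(S)$. If $(S',T')$ is an independent copy of $(S,T)$, then $\rho(S)=E[\langle T,T'\rangle\mid S=S']$. The squared weights in $\rho$ also arise in the analysis of the Relief algorithm by Kononenko (1994). The two scores coincide when $S$ is uniformly distributed.

**Definition 3 (Strength of a member).** Let $X$ belong to a Markov boundary $M$.

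- Its *matched-pair strength* is $1-\rho(M-X)/\rho(M)$, defined when $\rho(M)>0$.
- Its *squared-error strength* is $R(M)-R(M-X)$, defined when $T$ is coded by unit vectors.
- Its *information strength* is $I(T;X\mid M-X)$, in bits.

**Definition 4 (Strength of a boundary).** For each of these measures, the *strength* of $M$ is the average strength of its members. The *deficit* of $M$ is $d(M)=|M|\,(1-\text{strength of }M)$.

**Example 1.** Divide the predictors into groups of identical fair bits, independent across groups. Let $T=\pm1$ be the parity of one bit from each group, flipped with probability $0.2$. This is an instance of Example 3 of Statnikov et al. (2013). Each choice of one predictor per group is a boundary of matched-pair strength $1$.

**Example 2.** With probability $\delta$, let $T$ and all predictors equal $1$. Otherwise let $T=0$, let a uniformly random set of $k-1$ predictors equal $1$, and let the rest equal $0$. Every set $M$ of size $k$ is a boundary, and

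$$R(M)=\delta,\qquad R(M-X)\le\frac{\delta^2}{1-\delta}\binom n{k-1}.$$

Thus $1-R(M-X)/R(M)\to1$ as $\delta\to0$. This is why we do not measure strength by the relative loss in $R$: it can be arbitrarily close to $1$ without limiting the number of boundaries.

### 2.3 Orthogonal Decomposition

Let $\nu$ be a strictly positive product distribution on finitely many finite-valued variables $U$. For a vector-valued function $h$, put $\|h\|^2=E_\nu|h|^2$ and

$$h^Z=\sum_{S\subseteq Z}(-1)^{|Z\setminus S|}E_\nu[h\mid S].$$

The components $h^Z$ are the orthogonal projections of $h$ onto mutually orthogonal subspaces, and $E_\nu[h\mid S]=\sum_{Z\subseteq S}h^Z$ (O'Donnell, 2014, Section 8.3). For $0<\theta<1$, define

$$L(S)=\|E_\nu[h\mid S]\|^2=\sum_{Z\subseteq S}\|h^Z\|^2,\qquad F(S)=\sum_{Z\subseteq S}\theta^{|S\setminus Z|}\|h^Z\|^2.$$

**Lemma 1.** *We have*

$$\sum_{S\subseteq U}(1-\theta)^{|U\setminus S|}F(S)=\|h\|^2.\tag{1}$$

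*If $L(S)>0$, then*

$$F(S)\ge L(S)\,\theta^{\sum_{X\in S}L(S-X)/L(S)}.\tag{2}$$

## 3. Prior Results on the Number of Markov Boundaries

Table 1 lists the closest results. Most were obtained in other fields and are restated here in terms of Markov boundaries.

| Source | Matched-pair strength | Result |
|---|---|---|
| Sperner (1928); Demetrovics (1978) | unrestricted | The maximum is $\binom n{\lfloor n/2\rfloor}$ |
| Statnikov et al. (2013) | $1$, as in Example 1 | Construction with $3^{n/3}$ boundaries |
| Massey (1993); Ashikhmin and Barg (1998) | $1$ | Construction from random linear codes |
| Bogdanov et al. (2020) | $1$ | If all $k$-sets are boundaries and $1<k<n$, then $q\ge k+1$ |
| This paper | every value | Upper bounds for all distributions, with matching constructions |

*Table 1: Results on the number of Markov boundaries.*

Example 2 is a version of the database construction of Demetrovics. Tran (2026) studies how rare configurations make a family of boundaries hard to recover from samples.

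The minimal authorized sets of a perfect secret sharing scheme are boundaries of strength $1$. Massey related such sets to minimal codewords, and Ashikhmin and Barg counted minimal codewords in random codes. For prime $q$, our construction at strength $1$ is essentially theirs.

The closest upper bound is that of Bogdanov et al., who treat a one-bit secret. They apply Fourier analysis to the distributions of the shares under the two secrets, and we take from them the idea of comparing Fourier weights across sets. Their bound concerns perfect secrecy and the family of all $k$-sets. Ours allows partial strength, noisy responses and arbitrary families.

We also use the bent functions of Rothaus (1976) and Kumar et al. (1985), together with the fact that a constant fraction of $k$-sets of random vectors in dimension $k$ are bases. Ellis et al. (2024) used that fact for a different extremal problem.

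## 4. Tight Bounds on the Number of Strong Markov Boundaries

For $1-1/q\le\alpha\le1$, with the convention $0^0=1$, put

$$\lambda_q(\alpha)=\frac{(q-1)^\alpha}{q\,\alpha^\alpha(1-\alpha)^{1-\alpha}}.$$

This function decreases strictly from $1$ to $1-1/q$. For $q=2$ it equals $2^{H_2(\alpha)-1}$, where $H_2$ is binary entropy.

### 4.1 The Upper Bound

**Definition 5 (Settings).** We consider a family $\mathcal F$ of Markov boundaries in any of three settings.

- **A.** Strength is matched-pair strength. The distribution and the coding of $T$ are arbitrary.
- **B.** Strength is squared-error strength. The members of each $M\in\mathcal F$ are mutually independent, with arbitrary marginals.
- **C.** Strength is information strength or squared-error strength. Here $q=2$, $T=\pm1$, and the boundaries in $\mathcal F$ determine one another. Their members may be dependent.

The main step is an inequality that limits how many boundaries of small deficit fit inside any set of predictors.

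**Lemma 2.** *In each of Settings A–C, for every $U\subseteq V$ and $0<\theta<1$,*

$$\sum_{M\in\mathcal F,\ M\subseteq U}\left(\frac{1-\theta}{q}\right)^{|U\setminus M|}\theta^{d(M)}\le1.\tag{3}$$

**Theorem 1.** *Let $1-1/q<\alpha\le1$ and $\lambda=\lambda_q(\alpha)$. In each of Settings A–C, if every boundary in $\mathcal F$ has strength at least $\alpha$, then*

$$|\mathcal F|\le(1+\lambda)^n.$$

*Moreover, for $1\le k\le n/2$, at most $\sqrt{8k}\,\lambda^k\binom nk$ boundaries in $\mathcal F$ have size $k$.*

### 4.2 Distributions That Attain the Bound

Let $Y$ be uniform on $\mathbb Z_q^k$, and let $\omega=e^{2\pi i/q}$. A *linear design* consists of predictors $X_j=a_j\cdot Y$, for fixed $a_j\in\mathbb Z_q^k$, and a response $T=f(Y)$. The function $f$ need not be linear. Its values are powers of $\omega$, regarded as unit vectors in the plane. A *basis* is a set of $k$ predictors whose vectors form an invertible matrix over $\mathbb Z_q$.

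The members of a basis are independent and uniform, and they determine all other variables. Hence matched-pair and squared-error strength agree on bases. For $q=2$ both equal information strength, since all three give the probability that flipping the member changes $T$. A family of bases that are boundaries therefore belongs to Settings A and B, and also to Setting C when $q=2$.

Put $c_q=\prod_{p\mid q}\prod_{j\ge1}(1-p^{-j})>0$, where $p$ ranges over primes. In particular, $c_2>0.288$.

**Theorem 2.** *For every $q\ge2$ and even $k$ with $2\le k\le n$, some linear design has at least $c_q\binom nk$ bases, each of which is a Markov boundary whose members all have matched-pair strength exactly $1-1/q$.*

For $k$ near $n/2$, this is within a constant factor of Sperner's bound.

**Theorem 3.** *Fix $q\ge2$ and $1-1/q<\alpha\le1$, and let $\lambda=\lambda_q(\alpha)$. There are $c>0$ and $k_0$ such that, whenever $k_0\le k\le n$, some linear design has at least*

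$$\frac{c}{\sqrt k}\,\lambda^k\binom nk$$

*bases that are Markov boundaries of matched-pair strength at least $\alpha$. For a suitable $k$, this number is $\Omega((1+\lambda)^n/n)$.*

Thus the two bounds in Theorem 1 are tight within factors $O(n)$ and $O(k)$, respectively. Table 2 gives the binary growth rates.

| Required strength | $\le0.5$ | $0.6$ | $0.75$ | $0.9$ | $1$ |
|---|---|---|---|---|---|
| Exponential base | $2$ | $1.980$ | $1.877$ | $1.692$ | $1.5$ |

*Table 2: Growth of the maximum number of boundaries for binary predictors in Settings A–C.*

### 4.3 The Local Composition Property

Statnikov et al. (2013, Theorem 11) use local composition to justify running TIE* with the IAMB algorithm. Linear designs can violate this property, but a small perturbation restores it.

**Theorem 4.** *For every linear design and $\varepsilon>0$, the distribution of $Y$ can be changed so that local composition holds, the Markov boundaries remain the same, and all strengths change by less than $\varepsilon$.*

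The perturbed family of bases remains in Setting A, and in Setting C when $q=2$. Since $\lambda_q$ is continuous, local composition does not lower the exponential base in these settings at any strength below $1$.

## 5. Discussion

### 5.1 Main Findings

At the matched-pair strength of Example 1, the base $3^{1/3}$ can be raised to $3/2$ and no further. At half that strength it can be raised to $2$.

The comparison is also informative for small boundaries. With $k$ equal groups and $n\to\infty$, Example 1 makes a fraction $k!/k^k=e^{-k+o(k)}$ of the $k$-sets into boundaries. The optimal fraction for binary predictors is $2^{-k+o(k)}$ at matched-pair strength $1$. At strength $1/2$ it exceeds $0.288$ for every even $k$.

The threshold is the chance that a random coefficient in $\mathbb Z_q$ is nonzero. A typical basis reaches that strength automatically, while exceeding it is a large deviation of probability about $\lambda^k$. Theorem 1 shows that no distribution in Settings A–C can make this deviation exponentially more common.

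### 5.2 Limitations and Open Problems

Only the matched-pair bound is proved for all distributions. We do not know whether the restrictions in Settings B and C can be removed, even when all variables are binary.

Strength is an average over members. If every member must have strength at least $\alpha$, our results still give the threshold $1-1/q$ and the exact base at $\alpha=1$. They do not give the exact base between these points.

Finally, the results concern exact Markov boundaries of a population. They do not count sets that merely appear equally predictive in a finite sample.

## Appendix A. Proofs of Theorems and Lemmas

**Proof of Lemma 1.** The coefficient of $\|h^Z\|^2$ on the left of (1) is $(\theta+1-\theta)^{|U\setminus Z|}=1$.

For (2), choose $Z\subseteq S$ with probability $\|h^Z\|^2/L(S)$. A variable $X\in S$ is absent from $Z$ with probability $L(S-X)/L(S)$. By Jensen's inequality,

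$$F(S)/L(S)=E\,\theta^{|S\setminus Z|}\ge\theta^{E|S\setminus Z|}.\qquad\blacksquare$$

**Proof of Lemma 2.** Discard the boundaries not contained in $U$, and assume that at least one remains. Write $u\to s$ when the value $u$ of $U$ extends the value $s$ of $S$.

*Setting A.* Add values of probability zero so that each alphabet has size $q$. Let $\nu$ be uniform, and let $h(u)=q^{|U|}P(u)m_U(u)$, with $h=0$ off the support. Then $E_\nu[h\mid S=s]=q^{|S|}P(s)m_S(s)$. Writing $C(S)=\sum_sP(s)^2$, we obtain

$$L(S)=q^{|S|}\sum_sP(s)^2|m_S(s)|^2=q^{|S|}C(S)\rho(S).$$

Let $M\in\mathcal F$. Since $M$ is a blanket, $m_U=m_M$ on the support. Also $\sum_{u\to s}P(u)^2\le P(s)^2$ for each value $s$ of $M$. Therefore

$$\|h\|^2=L(U)\le q^{|U\setminus M|}L(M).$$

The Cauchy–Schwarz inequality gives $C(M-X)\le qC(M)$, so

$$\frac{L(M-X)}{L(M)}\le\frac{\rho(M-X)}{\rho(M)}.$$

The right sides sum to $d(M)$. Hence (2) gives $F(M)\ge q^{-|U\setminus M|}\|h\|^2\theta^{d(M)}$. Substitute this into (1), drop the terms with $S\notin\mathcal F$, and divide by $\|h\|^2\ge L(M)>0$.

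*Reduction to a deterministic response in Settings B and C.* Order the values of $T$. For $\tau$ uniform on $(0,1)$, let $f_\tau(v)$ be the $\tau$-quantile of $P(T\mid V=v)$. Every blanket $M$ determines $f_\tau$, and $P(T\mid M)$ is the average over $\tau$ of the point masses at $f_\tau$.

With the law of $M$ fixed, both strengths are convex in $P(T\mid M)$. For squared error, this follows from

$$R(M)-R(M-X)=E\bigl|m_M-E[m_M\mid M-X]\bigr|^2.$$

For information, it is the convexity of mutual information in the channel (Cover and Thomas, 1991, Theorem 2.7.4), applied at each value of $M-X$.

Let $d_\tau(M)$ be the deficit computed with response $f_\tau$. Convexity gives $E_\tau d_\tau(M)\le d(M)$, and so $\theta^{d(M)}\le E_\tau\theta^{d_\tau(M)}$. It therefore suffices to prove (3) for a unit-length response $f$ that is determined by every $M\in\mathcal F$. The remaining arguments do not use minimality of $M$.

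*Setting B.* Remove values of probability zero from each alphabet. Let $\mu$ be the law of $U$, and let $\nu$ be the product of its one-variable marginals. With entropies in nats, put

$$\kappa=E_\mu\ln(\mu/\nu)=\sum_{X\in U}H(X)-H(U).$$

For $M\in\mathcal F$, independence gives $H(U)\ge H(M)=\sum_{X\in M}H(X)$. Hence $\kappa\le|U\setminus M|\ln q$, that is, $q^{-|U\setminus M|}\le e^{-\kappa}$. It suffices to show that

$$W:=\sum_{M\in\mathcal F}(1-\theta)^{|U\setminus M|}\theta^{d(M)}\le e^\kappa.\tag{4}$$

Fix $\varepsilon>0$ and take $K$ independent copies of $U$. Put

$$\ell=\mu^K/\nu^K,\qquad G=\{\ell\le e^{K(\kappa+\varepsilon)}\},\qquad \eta_K=1-\mu^K(G).$$

By the law of large numbers, $\eta_K\to0$. We apply Lemma 1 under $\nu^K$ to $h=\ell\,\mathbf 1_G\,f^{\otimes K}$, taken to be zero where $\ell=0$. Since $E_{\nu^K}\ell=1$,

$$\|h\|^2\le e^{K(\kappa+\varepsilon)}.$$

Choose $M_1,\dots,M_K\in\mathcal F$, and let $S$ be the union over $j$ of the set $M_j$ in the $j$th copy. Put $d(S)=\sum_jd(M_j)$. Let $f_j$ express $f$ as a function of $M_j$, and let $\phi=f_1\otimes\cdots\otimes f_K$. The set $S$ has the same law under $\mu^K$ and $\nu^K$. Consequently,

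$$E_{\nu^K}[h\mid S]=\phi\cdot\mu^K(G\mid S),\qquad \bigl\|E_{\nu^K}[h\mid S]-\phi\bigr\|^2\le\eta_K.\tag{5}$$

The weights $\|\phi^Z\|^2$, for $Z\subseteq S$, sum to $1$. They factor over the copies, because each component of $\phi$ is a tensor product of components of the $f_j$. Under these weights, $|S\setminus Z|$ is a sum of $K$ independent terms in $[0,n]$. The $j$th term has mean

$$\sum_{X\in M_j}E\bigl|E[f\mid M_j-X]\bigr|^2=d(M_j).$$

By Chebyshev's inequality, the sets $Z\subseteq S$ with $|S\setminus Z|\le d(S)+\varepsilon K$ have total weight at least $1-n^2/(\varepsilon^2K)$. By (5), the projection of $h$ onto these components has norm at least

$$\sqrt{1-n^2/(\varepsilon^2K)}-\sqrt{\eta_K}.$$

For large $K$ this is at least $1/2$, uniformly in $M_1,\dots,M_K$. Hence $F(S)\ge\frac14\theta^{d(S)+\varepsilon K}$. Summing over all choices of $M_1,\dots,M_K$ in (1) gives

$$\tfrac14\,\theta^{\varepsilon K}W^K\le e^{K(\kappa+\varepsilon)}.$$

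Take $K$th roots, let $K\to\infty$, and then let $\varepsilon\to0$. This proves (4).

*Setting C.* Replace by constants the predictors that lie in no boundary in $\mathcal F$. This does not affect (3), and now every $M\in\mathcal F$ determines $U$. Let $\nu$ be uniform on $\{0,1\}^U$, and let $h(u)=2^{|U|/2}\sqrt{P(u)}\,f(u)$. Then

$$\|h\|^2=1,\qquad L(S)=2^{-|U\setminus S|}\sum_s\Bigl(\sum_{u\to s}\sqrt{P(u)}\,f(u)\Bigr)^2.$$

Each value of $M$ has at most one extension of positive probability, so $L(M)=2^{-|U\setminus M|}$.

For a value of $M-X$, let $p_0,p_1$ be the probabilities of its two extensions to $M$. Let $t_0,t_1\in\{-1,1\}$ be their responses, chosen arbitrarily at probability zero. Summing over the values of $M-X$,

$$1-\frac{L(M-X)}{L(M)}=\frac12\sum\bigl(\sqrt{p_0}\,t_0-\sqrt{p_1}\,t_1\bigr)^2\ge\sum_{t_0\ne t_1}2\sqrt{p_0p_1}.$$

Only values with $t_0\ne t_1$ and $p_0p_1>0$ contribute to the strength of $X$. Their contributions to squared-error and information strength are, respectively,

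$$\frac{4p_0p_1}{p_0+p_1}\qquad\text{and}\qquad(p_0+p_1)\,H_2\!\left(\frac{p_0}{p_0+p_1}\right).$$

Both are at most $2\sqrt{p_0p_1}$. For the second we use $H_2(x)\le2\sqrt{x(1-x)}$ (see Topsøe, 2001). Thus $\sum_{X\in M}L(M-X)/L(M)\le d(M)$, and (1) and (2) give (3). ∎

**Proof of Theorem 1.** Fix $0<\theta<1$ and $0<r\le1/2$. Put $b=1-(1-\theta)/q$, so that $r\le b$. Form $U$ by including each predictor independently with probability $r/b$, and average (3) over $U$.

In the term for $M$, each member of $M$ contributes a factor $r/b$. Each other predictor contributes

$$1-\frac rb+\frac rb\cdot\frac{1-\theta}q=1-r.$$

Since $d(M)\le(1-\alpha)|M|$, we obtain

$$\sum_{M\in\mathcal F}r^{|M|}(1-r)^{n-|M|}\bigl(b\,\theta^{\alpha-1}\bigr)^{-|M|}\le1.$$

If $\alpha<1$, take $\theta=(q-1)(1-\alpha)/\alpha$, which lies in $(0,1)$. Then $b=(q-1)/(q\alpha)$ and $b\,\theta^{\alpha-1}=\lambda$. If $\alpha=1$, let $\theta\to0$, so that $b\to\lambda$. In both cases,

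$$\sum_{M\in\mathcal F}(r/\lambda)^{|M|}(1-r)^{n-|M|}\le1.\tag{6}$$

For $r=\lambda/(1+\lambda)$, every term in (6) equals $(1+\lambda)^{-n}$. This proves the first bound. For the second, take $r=k/n$ and use the estimate $\binom nk r^k(1-r)^{n-k}\ge(8k)^{-1/2}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). ∎

**Proof of Theorem 2.** We first record two facts about linear designs.

Choose the vectors $a_j$ independently and uniformly. A matrix over $\mathbb Z_q$ is invertible exactly when it is invertible modulo each prime $p\mid q$. These reductions are independent, and each is invertible with probability $\prod_{j=1}^k(1-p^{-j})$. Thus each $k$-set is a basis with probability at least $c_q$.

Next, let $M$ be a basis whose vectors are the rows of $A$. Let $v_j$ be the column of $A^{-1}$ that corresponds to $X_j\in M$. Given $M-X_j$, the vector $Y$ is uniform on a coset of $\{tv_j:t\in\mathbb Z_q\}$, a subgroup of order $q$. The strength of $X_j$ is $1-R(M-X_j)$, where

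$$R(M-X_j)=\frac1q\sum_{t\in\mathbb Z_q}E\bigl[f(Y+tv_j)\overline{f(Y)}\bigr].\tag{7}$$

A basis is a blanket. If all its members have positive strength, then no $M-X_j$ is a blanket, so $M$ is a boundary.

Now take

$$f(y)=\omega^{\,y_1y_2+y_3y_4+\dots+y_{k-1}y_k}.$$

For $v\ne0$, the function $f(y+v)\overline{f(y)}$ is a constant multiple of $\omega^{v'\cdot y}$, where $v'=(v^{(2)},v^{(1)},v^{(4)},v^{(3)},\dots)$ interchanges the coordinates of $v$ in pairs. Since $v'\ne0$, its mean is zero. Only $t=0$ contributes to (7), so every member of every basis has strength $1-1/q$. Some choice of the $a_j$ has at least the expected number of bases. ∎

**Proof of Theorem 3.** Keep the notation of the preceding proof. For a basis $M$, let $z$ be the first row of $A^{-1}$, so that $z_j$ is the first coordinate of $v_j$. If $z_j\ne0$, then $\omega^{y_1}$ averages to zero on every coset of $\{tv_j\}$.

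If $\alpha=1$, take $f(y)=\omega^{y_1}$ and $w=k$. A basis for which $z$ has $w$ nonzero entries is then a boundary of strength $1$.

If $\alpha<1$, take $f(y)=\omega^{y_1}$ for $y\ne0$, and $f(0)=\omega$. Assume $k\ge2/(1-\alpha)$, and put $w=\lceil\alpha k\rceil+1\le k$. There are two kinds of member.

- If $z_j\ne0$, the conditional mean of $T$ vanishes on every coset except possibly the one through $0$. The strength of $X_j$ is at least $1-q^{1-k}$.
- If $z_j=0$, the coset through $0$ contains the responses $f(0)=\omega$ and $f(v_j)=1$. The strength of $X_j$ is positive.

Hence every basis is a boundary. If $z$ has $w$ nonzero entries, the strengths of the members sum to at least $w-kq^{1-k}\ge w-1\ge\alpha k$.

It remains to count these bases in both cases. Conditional on invertibility, $A^{-1}$ is a uniform invertible matrix. By invariance under right multiplication, $z$ is uniform among the possible first rows. There are at most $q^k$ such rows, and they include every vector with an entry equal to $1$. Counting vectors whose first nonzero entry is $1$, we find that a given $k$-set is a basis with exactly $w$ nonzero entries in $z$ with probability at least

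$$c_q\binom kw(q-1)^{w-1}q^{-k}.$$

For $\alpha=1$ this equals $c_q\lambda^k/(q-1)$. For $\alpha<1$ we have $w=\alpha k+O(1)$, and Stirling's formula bounds it below by $c\lambda^k/\sqrt k$. Some choice of the $a_j$ attains the expected count.

Finally, $\binom nk\lambda^k/(1+\lambda)^n$ is a binomial probability. At its mode, $k=n\lambda/(1+\lambda)+O(1)$, it is $\Omega(n^{-1/2})$. This choice of $k$ gives the last assertion. ∎

**Proof of Theorem 4.** Let $Y$ have a strictly positive distribution $\pi$. For every $S\subseteq V$, the property that $S$ determines $T$ does not depend on $\pi$.

First suppose that $V$ determines $T$, as it does whenever the design has a basis. The blankets are then exactly the sets that determine $T$, so the boundaries do not depend on $\pi$. Their strengths are continuous in $\pi$. It suffices to prove local composition for almost every $\pi$.

Suppose that $S$ determines neither $T$ nor a set $B\subseteq V$. The level sets of $S$ are cosets of a subgroup of $\mathbb Z_q^k$, and $T$ is nonconstant on one of them. By linearity, $B$ is nonconstant on all of them. Two nonconstant functions on a set both differ at some pair of its points. Hence there are $y,y'$ that agree on $S$ and differ on both $T$ and $B$.

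Let $t,\beta,s$ be the values of $T,B,S$ at $y$. The expression

$$P(t,\beta,s)P(s)-P(t,s)P(\beta,s)$$

is a polynomial in $\pi$. It equals $1/4$ when $\pi$ is uniform on $\{y,y'\}$, so it vanishes only on a null subset of the simplex. There are finitely many pairs $(S,B)$. Thus, for almost every $\pi$, the relation $T\perp B\mid S$ holds exactly when $S$ determines $T$ or $S$ determines $B$. This condition is preserved under unions of sets $B$, which gives local composition.

If $V$ does not determine $T$, perturb only the law of $V$ on its support, keeping $Y$ uniform given $V$. Then $g=P(T\mid V)$ is unchanged, and the blankets are exactly the sets that determine $g$. Repeat the argument with $g$ in place of $T$, to obtain two values of $V$ that agree on $S$ and differ on both $g$ and $B$. Choose $t$ whose conditional probability differs at these values. The same polynomial is nonzero when the law of $V$ is uniform on them, and the conclusion follows as before. ∎
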